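\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\wm}{w_{\max}}

\title{A Quasi-Polynomial Approximation Scheme for Dynamic Interval Scheduling
with Log-Concave Start and End Times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We consider the interval scheduling model of Gong and Toriello, in which a task
discloses its random interval only after the scheduler commits to it.
Suppose every task is an interval task whose start and end times are independent
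and log-concave, for instance uniform.
For every fixed $\varepsilon>0$, we give a randomized policy that earns a
$1-\varepsilon$ fraction of the optimal adaptive value and runs in time
quasi-polynomial in the numbers of tasks and slots.
On this class, computing the optimal value exactly is \#P-hard, and the LP,
hindsight and conservative bounds can each be off by a polynomial factor.
\end{abstract}

\section{Introduction}

In \emph{interval scheduling}, each of $n$ weighted tasks requests an interval of
$m$ consecutive slots, and the goal is a heaviest set of disjoint requests.
When the intervals are known, a short dynamic program solves the
problem~\cite{KT}.

Gong and Toriello~\cite{GT} introduced a version in which the scheduler knows only
the distributions of the intervals, called \emph{dynamic scheduling with random
start and end times (DSRSE)}. Committing to a task reveals its interval and deletes
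the tasks that overlap it. They prove that the problem is NP-hard, derive LP bounds,
and test heuristics on instances with uniformly distributed start and end times.
Their heuristics come without a performance guarantee. The difficulty is that each
commitment also supplies information: it shows which other tasks survive, and an
optimal policy may use this entire set.

DSRSE is a relative of dynamic node packing~\cite{MT}, where the conflicts are
independent random edges. Quasi-polynomial approximation schemes against the
optimal adaptive policy are known for some other scheduling problems, including
serving randomly departing customers~\cite{Segev} and scheduling Bernoulli
jobs~\cite{Hwang}. Pla et al.~\cite{Pla} use sample average
approximation~\cite{KSH} to plan near-optimally when the relevant information is a
sliding window of a fixed number of independent random objects. The last step of
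our algorithm uses the same device, but DSRSE as given has no such window.

We give a quasi-polynomial approximation scheme for DSRSE when all tasks are
interval tasks with log-concave start and end times (Theorem~\ref{thm:main}).
This covers uniform, binomial, and truncated geometric, Poisson and discrete normal
distributions, with arbitrary weights, lengths and congestion. It does not cover
the singleton tasks of~\cite{GT}, which occupy one slot at a random location.
We know of no earlier constant-factor guarantee for this class, even for uniform
distributions. The exponent in our running time is large, so the result concerns
complexity and is not a practical method.

The algorithm rounds the times at which tasks can be deleted. After rounding, the
state depends on only polylogarithmically many independent random sets, which can
be sampled (Section~\ref{sec:rounded}). Most of the work is to show that rounding
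is harmless (Section~\ref{sec:emulation}). A policy may plan a long sequence of
commitments, each chosen with information supplied by the previous one, and a
small change in the deletion probabilities will break this sequence somewhere.
The scheduler cannot wait for the missing information, because it learns only by
committing. We show that it can find its way back to the plan by occasionally
guessing where a later task of the plan will end.

\section{DSRSE with Log-Concave Start and End Times}
\label{sec:model}

Let $N=[n]$ be the tasks and $[m]$ the slots. Task $i$ has weight $w_i\geq0$ and
interval $[s_i,e_i]$, where $s_i\sim D_i^s$ has support $[a_i,b_i]$,
$e_i\sim D_i^e$ has support $[c_i,d_i]$, and $b_i\leq c_i$. All $2n$ endpoints are
independent. Weights and probabilities are rational and are listed explicitly.
At each stage the scheduler commits to an available task, earns its weight and
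sees its interval. The tasks whose intervals meet it are deleted, and the scheduler
sees which ones they are. Let $\OPT$ be the largest expected weight of a
non-anticipatory policy. Clearly $\OPT\geq\wm:=\max_iw_i$. Since weights are
nonnegative, we may allow policies to stop early.

A distribution on the integers is \emph{log-concave} if its support is an interval
and its probabilities satisfy $p_x^2\geq p_{x-1}p_{x+1}$. We call an instance
log-concave if all $D_i^s$ and $D_i^e$ are.

\begin{theorem}\label{thm:main}
Given a log-concave instance and $\varepsilon\in(0,1)$, a randomized policy with
expected weight at least $(1-\varepsilon)\OPT$ can be run in time
$2^{(\log(nm)+1/\varepsilon)^{O(1)}}$ times a polynomial in the input length.
Within the same bound, one can compute a number that lies in
$[\OPT,(1+\varepsilon)\OPT]$ with probability at least $2/3$.
\end{theorem}

The hardness proof in~\cite{GT} uses singleton tasks, so we first check that the
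log-concave case is still hard to solve exactly. As in~\cite{MPUZ,Hwang}, we read
a count from a difference of optimal values.

\begin{proposition}
Computing $\OPT$ for log-concave instances is \#P-hard under Turing reductions.
\end{proposition}
\begin{proof}
Given positive integers $\zeta_1,\dots,\zeta_n$, a size $1\leq k<n$ and a target
$1\leq\tau_0\leq\sum_j\zeta_j$, it is \#P-hard to count the $k$-subsets with sum
$\tau_0$, since summing over $k$ counts the solutions of subset sum.
Put $A=2+\sum_j\zeta_j$, $w_j=A+\zeta_j$, $\Sigma=\sum_jw_j$ and $\tau=kA+\tau_0$.
We must count the $k$-subsets $J$ with $w(J)=\tau$. Every smaller set has weight at
most $\tau-3$.

Use $n+1$ slots and a small rational $\rho>0$. Task $j\in[n]$ has weight $w_j$ and
ends at $j+1$. Its start probabilities are proportional to $\rho^{j+1-x}$ for
$2\leq x\leq j+1$ and to $\rho^n$ for $x=1$; this is log-concave. Add a
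deterministic task $\{1\}$ of weight $w_0=4\rho^{-n}\Sigma$ and a deterministic
task $[2,n+1]$ of weight $y\in[0,\Sigma]$. Starting with a task $j\in[n]$ deletes
$\{1\}$ with probability at least $\rho^n/2$, and so earns at most $w_0$.
Starting with $[2,n+1]$ earns at most $w_0+y$. Hence it is optimal to start with
$\{1\}$.

This deletes the set $J\subseteq[n]$ with probability $\rho^{n|J|}(1+O(n\rho))$.
With probability $1-O(n\rho)$ the surviving tasks of $[n]$ all have length one, so
their optimal value is $V_J=\Sigma-w(J)-O(n\rho\Sigma)$. Writing $\OPT(y)$ for the
optimal value, we have $\OPT(y)-\OPT(0)=\E(y-V_J)_+$. For
$t\in\{\tau-1,\tau,\tau+1\}$, this gives
\[
\rho^{-nk}\bigl(\OPT(\Sigma-t)-\OPT(0)\bigr)=F(t)+O(2^nn\rho\Sigma),
\qquad F(t):=\sum_{|J|=k}(w(J)-t)_+ .
\]
A choice of $\rho$ with polynomially many bits determines the integer $F(t)$.
The required count is $F(\tau-1)-2F(\tau)+F(\tau+1)$.
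\end{proof}

\subsection{Relaxations}

Two upper bounds on $\OPT$ are used in~\cite{GT}: the expected weight $\E[\alpha]$
of a best schedule in hindsight, and a linear program (DLP-P). The value of the
latter is at least $\E[\alpha]$, because the endpoint marginals of the hindsight
schedule are feasible for it. The lower bounds are the best schedule of the
intervals $[a_i,d_i]$ and, above it, the optimal value of the \emph{conservative}
model, which deletes task $i$ as soon as a slot of $[a_i,d_i]$ is occupied.
None of these is within a constant factor of $\OPT$, even for unit weights and
uniform distributions.

\begin{example}
For each slot $x$, take $m^2$ unit-weight tasks with start uniform on $[1,x]$ and
end uniform on $[x,m]$. One of them has interval $\{x\}$ with probability at least
$1-1/e$, so $\E[\alpha]\geq(1-1/e)m$. On the other hand, $\OPT\leq18\sqrt m$.
Indeed, a commitment in a maximal stretch of $\ell$ free slots leaves two stretches
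whose lengths are uniform on $\{0,\dots,a\}$ and $\{0,\dots,b\}$, where $a+b=\ell-1$.
The mean of $\sqrt{j}$ over $0\leq j\leq a$ is at most $\frac23\sqrt a$.
By induction, the stretch is worth at most
$1+12(\sqrt a+\sqrt b)\leq18\sqrt\ell$.
\end{example}

\begin{example}
For each slot $x$, take $m$ unit-weight tasks with start uniform on $[1,x]$ and end
$x$. The earliest-end rule is a feasible policy and matches the hindsight schedule,
so $\OPT\geq(1-1/e)m$. In the conservative model, only tasks to the left of all
occupied slots survive. Let $H_\ell$ be the $\ell$th harmonic number. Since
$1+\frac1x\sum_{j<x}H_j=H_x$, induction shows that the conservative value is at
most $H_m\leq1+\ln m$.
\end{example}

\subsection{Clock Models}

Fix an integer $\lambda\geq10\log_2(nm)+100$ and put $\delta=\lambda^{-92}$.
All our losses will be $O(1/\lambda)$ fractions of $\OPT$, with absolute implied
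constants. We make no attempt to optimize exponents.

First, remove from every endpoint distribution the points of probability less than
$2^{-\lambda}$, and renormalize. A log-concave sequence is unimodal, so the result
is log-concave. The two instances can be coupled so that all intervals agree with
probability at least $1-2nm2^{-\lambda}$. Thus a policy for either instance can be
run on the other, stopping at any impossible observation, with a loss of
$O(\wm/\lambda)$. From now on, all notation refers to the trimmed instance, in
which \emph{every point of every support has probability at least $e^{-\lambda}$}.
Define
\[
h_i^s(l)=-\ln\Pr(s_i>l)\quad(0\leq l<b_i),\qquad
h_i^e(r)=-\ln\Pr(e_i<r)\quad(c_i<r\leq m+1).
\]
We use log-concavity only through the following lemma and its mirror image.

\begin{lemma}\label{lem:lc}
\begin{enumerate}[(a)]
\item For integers $0\leq x\leq y<y'<b_i$, we have
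$h_i^s(y)-h_i^s(x)\leq\lambda(y-x)/(y'-y)$.
\item Let $f<c_i<r$ be integers and $d=\min\{d_i,r-1\}$. For every real $y\geq f$,
\[
\Pr(e_i\leq y\mid e_i<r)\leq2\lambda(y-f)/(d-f).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Convolution preserves log-concavity~\cite{KG}, so the tail sums of a log-concave
sequence are log-concave. Hence $h_i^s$ is convex. Its values lie in $[0,\lambda]$,
which gives (a). For (b), the claim is trivial unless $y\geq f+1$ and
$d-f>2\lambda(y-f)$. The function $\phi(x)=-\ln\Pr(e_i>x\mid e_i<r)$ is convex on
$[f,d-1]$, with $\phi(f)=0$ and $\phi(d-1)\leq\lambda$. The probability in question
is therefore at most $\phi(\lfloor y\rfloor)\leq\lambda(y-f)/(d-1-f)$.
\end{proof}

A \emph{gap} $(l,r)$ consists of the slots strictly between $l$ and $r$. Task $i$
is \emph{inside} it if $l<b_i$ and $c_i<r$. A \emph{clock model} $g$ consists of
nonnegative thresholds $g_i^s(l)$, nondecreasing in $l$, and $g_i^e(r)$,
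nonincreasing in $r$, such that
\[
h_i^s-\delta\leq g_i^s\leq h_i^s,\qquad h_i^e-\delta\leq g_i^e\leq h_i^e .
\]
It defines the following process, which starts from the gap $(0,m+1)$. Each task
has hidden \emph{clocks} $X_i^s,X_i^e$, all independent and exponential with mean
one. Task $i$ is \emph{available} in $(l,r)$ if it is inside this gap,
$X_i^s>g_i^s(l)$ and $X_i^e>g_i^e(r)$. The scheduler sees the available tasks.
A \emph{move} commits to one of them and earns $w_i$. It then draws, afresh and
independently, $s$ from $D_i^s$ conditioned on $s>l$ and $e$ from $D_i^e$
conditioned on $e<r$. The gap is replaced by its \emph{children} $(l,s)$ and
$(e,r)$.

The clock model $h$ has the same observable transitions as DSRSE. In both, after
$[s,e]$ is revealed, an available task $j$ with $b_j>e$ survives with probability
$\Pr(s_j>e\mid s_j>l)$, one with $c_j<s$ survives with probability
$\Pr(e_j<s\mid e_j<r)$, these events are independent, and the remaining tasks of
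the gap are deleted.

In any clock model, different gaps evolve independently and the clocks are
memoryless. So some optimal policy is \emph{local}: its choice in a gap is a
(possibly randomized) function of that gap and its available set. A \emph{run} of a
local policy is the resulting tree of gaps, available sets and moves. It has at
most $n$ moves.

\section{Emulating One Clock Model in Another}
\label{sec:emulation}

In this section we show that all clock models have nearly the same value, although
a run may contain far more than $1/\delta$ moves.

\begin{theorem}\label{thm:emul}
Let $g$ and $\hat g$ be clock models for a trimmed log-concave instance, and let
$\pi$ be a local policy for $g$ with expected weight $V$. There is a policy for
$\hat g$ with expected weight at least $V-O((V+\wm)/\lambda)$. It calls $\pi$ at
most $n$ times. If the numbers $e^{-g}$ and $e^{-\hat g}$ are given as rationals,
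its other work is polynomial in $\lambda$ and the input length.
\end{theorem}

The new policy, which we call the \emph{emulator}, simulates a \emph{virtual} run
of $\pi$ in $g$ while making \emph{real} commitments in $\hat g$. We use the
parameters
\[
k=\lambda^3,\quad \gamma=\lambda^{-19},\quad C=\lambda^{20},\quad
p=\lambda^{-25},\quad \theta=\lambda^{-33},\quad W=3\lambda^{86},
\]
and write $q=\theta p/(kC)=\lambda^{-81}$ and $\kappa=8\lambda/p$.
We will twice use the following bound. If $(x_j,y_j]$ are disjoint nonempty
intervals with integer endpoints in $[0,l]$, where $l\leq m$, then
\begin{equation}\label{eq:harm}
\sum_j\frac{y_j-x_j}{l-x_j}\leq\sum_{x=1}^{l}\frac1x\leq\lambda .
\end{equation}

\subsection{Regular Runs}

A move with task $i$ in the gap $(l,r)$ \emph{threatens} slot $x$ if $l<x<r$ and
$a_i\leq x\leq d_i$. We give each nonempty gap of a run a \emph{pivot} slot $z$.
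A child that contains its parent's pivot inherits it. The initial gap and all other
children take a middle slot as their pivot. A move that threatens the pivot of its
gap is \emph{critical}. Every other move is a \emph{left move} ($d_i<z$) or a
\emph{right move} ($a_i>z$); its \emph{inner} child is the one containing $z$, and
the other is its \emph{outer} child. A \emph{phase} is a maximal chain of gaps in
which each gap after the first is the inner child of a left or right move made in
the previous one.

Throughout, we describe the left side of a phase; every definition, rule and
statement has a mirror image on the right. Number the left moves of the phase
$1,2,\dots$, ignoring the right moves between them. Let $i_t$ be the task of left
move $t$ and $f_t$ its realized end, and let $f_0$ be the left boundary of the first
gap. Then $f_{t-1}<b_{i_t}\leq f_t<z$. Given the past and the task $i_t$, the end
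$f_t$ has the unconditioned distribution $D^e_{i_t}$, because $d_{i_t}<z$.

A \emph{trial} is an index $t$ of a left move that is a multiple of $k$.
Put $\rho_t=f_t-f_{t-k}$. The \emph{cells} of trial $t$ are the sets
\[
\{y\in\mathbb Z:(1+\gamma)^{c-1}\leq y-f_t<(1+\gamma)^c\},\qquad c=1,\dots,C.
\]
Some may be empty, and together they cover all slots to the right of $f_t$.
An \emph{opportunity} is a pair $(t,v)$ such that $t$ is a trial, $t+k\leq v<t+2k$,
left move $v+1$ exists, and
\begin{enumerate}[(O1)]
\item $f_v-f_t\leq3\rho_t$;
\item $f_v-f_t\leq3k(f_{v+1}-f_v)$;
\item $D^e_{i_v}([x,f_v])\geq p$, where $x$ is the first slot of the cell of $t$
that contains $f_v$.
\end{enumerate}
A run is \emph{regular} if
\begin{enumerate}[(R1)]
\item no slot is threatened by more than $k/2$ moves, and
\item on each side of each phase, any $W$ consecutive indices of moves contain the
pairwise disjoint ranges $[t,v+1]$ of $\lambda/q=\lambda^{82}$ opportunities.
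\end{enumerate}

\begin{lemma}\label{lem:regular}
A run of a local policy in a clock model is regular with probability at least
$1-(m+n)2^{-\lambda}$.
\end{lemma}
\begin{proof}
Fix a slot $x$ and follow the gaps $(l,r)$ that contain it. Call a move that
threatens $x$ a success if it covers $x$ or multiplies $(x-l)(r-x)$ by at most
$1-1/(4\lambda)$. If $b_i\leq x\leq c_i$, success is certain. If $c_i<x\leq d_i$,
then Lemma~\ref{lem:lc}(b), with $f=l$ and $y=l+(x-l)/(4\lambda)$, shows that
success has conditional probability at least $1/2$. The remaining case is
symmetric. The product lies in $[1,m^2]$ and never increases, so there are at most
$8\lambda\ln m+1\leq\lambda^2$ successes. By Hoeffding's inequality, $x$ is
threatened by more than $k/2$ moves with probability at most $2^{-\lambda}$.

For (R2), divide the left moves of a phase into consecutive \emph{groups} of
$\lambda k$ moves. A complete group contains $\lambda$ trials. Consider their
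values $\lfloor\log_2\rho_t\rfloor$. A sequence in which no interior term is at most
both of its neighbors consists of a strictly increasing part followed by a strictly
decreasing part. Here such a sequence would have length at most
$2(\log_2m+1)<\lambda$. So the group contains trials $t,t+k,t+2k$ with
\[
\rho:=\rho_{t+k}\leq2\min\{\rho_t,\rho_{t+2k}\}.
\]
Since $\rho_{t+2k}\geq\rho/2$, there is a first $v\in[t+k,t+2k)$ with
$f_{v+1}-f_v\geq\rho/(2k)$. Then $f_v-f_t\leq3\rho/2$, which gives (O1) and (O2).

For a fixed pair $(t,v)$, condition (O3) fails with probability at most $Cp$, given
the history before $f_v$ is drawn. Indeed, within one cell, the values that violate
it have total probability less than $p$. Call a group \emph{spoiled} if (O3) fails
for one of its at most $\lambda k$ pairs. Given the history before the group, this
has probability at most $\lambda kCp=1/\lambda\leq1/16$. Let $J=2\lambda^{82}$.
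Among $J$ consecutive groups, at least half are spoiled with probability at most
$2^J16^{-J/2}\leq2^{-\lambda}$. Take a union bound over the at most $n$ moves at
which these groups can begin. Any $W$ consecutive left moves contain $J$ complete
groups, and each unspoiled one contains an opportunity.
\end{proof}

\subsection{The Emulator}

While it follows a phase with pivot $z$, the emulator holds the current virtual gap
$(l,r)$ and a real gap $(L,R)$, both containing $z$. It \emph{enters} a phase only
with $(L,R)=(l,r)$. It may \emph{abandon} a virtual gap, after which it does nothing
for that gap or its descendants. For the analysis, we complete the virtual run on
abandoned gaps with private randomness.

\paragraph{Clocks.}
The emulator generates the virtual clocks $X$ gradually. Each task inside a virtual
gap has \emph{pointers} $Y_i^s,Y_i^e$, initially zero, which it carries to the child
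it is inside. For each clock, the emulator knows whether it exceeds its pointer,
and knows its value if it does not. A task is \emph{usable} if both clocks exceed
their pointers. The left pointer grows in two ways.
\begin{itemize}
\item When a real commitment moves the boundary $L$ to $L'$, add
$\hat g_i^s(L')-\hat g_i^s(L)$ to $Y_i^s$. If $L'\geq b_i$, set $Y_i^s=\infty$.
\item Just before $\pi$ is consulted in $(l,r)$, replace $Y_i^s$ by
$\max\{Y_i^s,g_i^s(l)\}$.
\end{itemize}
In the first case, if $i$ was usable, the emulator declares that $X_i^s$ exceeds
the new pointer exactly when $i$ is available in the new real gap. This is
consistent, since both events have conditional probability $e^{-a}$, where $a$ is
the increment. Everything else it needs to know about the clocks is sampled
privately from the appropriate conditional distribution. Thus every usable task is
available in the real gap, and the virtual available set is known whenever $\pi$ is
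consulted.

\paragraph{Moves.}
The left side is either \emph{unarmed}, as it is at the start of a phase, or
\emph{armed} with an index $v$ and a cell $T$. To \emph{execute} a virtual move is
to commit to its task in the real gap.

A critical move is executed if its task is usable and $(L,R)=(l,r)$. Its virtual
interval is then the real one, and the emulator enters the phases of both children.
Otherwise the gap is abandoned.

Left move $t+1$ is executed if its task is usable and either
\begin{itemize}
\item the side is unarmed and $L=f_t$, or
\item the side is armed with index $v=t$ and $L\leq f_t$.
\end{itemize}
Its virtual end is then the real end. If also $L=f_t$, its virtual start is the
real start, and the emulator enters the phase of the outer child. In all other
cases the outer child is abandoned. Virtual endpoints not specified by these rules
are sampled privately. The phase continues in the inner child, whether or not the
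move was executed.

\paragraph{Repairs.}
Each trial $t$ is \emph{lit} with probability $\theta$. It also has a \emph{guess}
$(v,T)$, drawn uniformly from the $kC$ pairs of an index in $[t+k,t+2k)$ and a cell
of $t$. These choices are independent. After left move $t$, call a task $j$ a
\emph{candidate} if it is usable, $b_j>f_t$ and $d_j<z$. Before consulting $\pi$ in
the inner child, the emulator performs the following three steps.
\begin{enumerate}[1.]
\item If the side is armed with $(v,T)$, and $t>v$ or $f_t>\max T$, disarm it.
\item \emph{Attempt.} Suppose the side is unarmed, $L\neq f_t$, and $t$ is a lit
trial whose guess $(v,T)$ has $T\neq\emptyset$ and $x:=\min T\leq f_t+3\rho_t$.
Among candidates $j$ and slots $y\in T$ with $D_j^e([x,y])\geq p$, choose a pair
with the smallest $y$, if there is one. Commit to $j$. If its end lies in $[x,y]$,
arm the side with $(v,T)$ with probability $p/D_j^e([x,y])$.
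\item \emph{Safe step.} If the side is unarmed and $L<f_t$, commit to a candidate
with the smallest $d_j$. If there is none, abandon the gap.
\end{enumerate}
A commitment in step 2 or 3 moves $L$ to the end of $j$, which lies strictly
between $f_t$ and $z$. It is not a virtual move, and we do not count its weight.
Safe steps keep the real boundary close to the virtual one. An attempt tries to
place it just before $f_v$, so that move $v+1$ can be executed.

An attempt that commits arms the side with probability exactly $p$. Equivalently,
each trial has an independent \emph{arming bit}, equal to one with probability $p$,
and the end of $j$ is drawn conditionally on that bit. We refer to the lighting,
the guesses and the arming bits as the \emph{trial variables}. The left and right
\emph{slacks} of a virtual move with task $i$ in the gap $(l,r)$ are
$X_i^s-g_i^s(l)$ and $X_i^e-g_i^e(r)$.

\begin{lemma}\label{lem:indep}
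The virtual run is distributed as a run of $\pi$ in $g$. Conditioned on this entire
run, the trial variables keep their distributions, the slacks are exponential with
mean one, and all of these variables are independent.
\end{lemma}
\begin{proof}
Each increase of a pointer reveals a new portion of a clock with its correct
conditional distribution. The process therefore has the same law if all clocks $X$
are drawn in advance, and the real deletions of usable tasks are read from them.
Draw the trial variables in advance as well, one set for each position in the
sequence of virtual moves. Given all these variables and the past, the endpoints of
the next virtual move are fresh draws from the distributions prescribed by its
virtual gap. This is clear for privately sampled endpoints and when the real and
virtual boundaries agree. For the end of an executed left move it holds because
$d_i<z<\min\{r,R\}$, so that neither conditioning has any effect.

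Thus the clocks and the virtual run have their joint law in model $g$,
independently of the trial variables. About the clocks of a task used in a move,
the run reveals only that they exceed the thresholds of that move's gap. The claim
about slacks follows from memorylessness.
\end{proof}

We record a test for usability. If $\pi$ is consulted when the virtual and real
left boundaries are $l'$ and $L'$, call $(h_i^s(l')-h_i^s(L'))_+$ the left
\emph{lag} of this consultation for task $i$. While the pointer is finite, the
update rules give
\[
Y_i^s=\hat g_i^s(L)+\max_{(l',L')}\bigl(g_i^s(l')-\hat g_i^s(L')\bigr)_+
\leq h_i^s(L)+\delta+(\text{largest left lag so far}),
\]
where the maximum is over past consultations. This implies the following.
\begin{enumerate}
\item[(U)] Consider a virtual move still to be made, with task $i$, in a gap with
left boundary $l$. If $L\leq l$, all left lags for $i$ so far are at most $\beta$,
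and the left slack of the move exceeds $2\delta+\beta$, then $X_i^s>Y_i^s$.
\end{enumerate}
For a left move of the current phase, (U) implies that the task is usable. Indeed,
all its real and virtual right boundaries so far exceed $z>d_i$, so its right
pointer is still zero. In particular, the right side cannot interfere with these
tasks.

\subsection{Recovery}

Fix a regular virtual run. Probabilities in this subsection are conditional on it.

Let $\Gamma=(l,r)$ be a gap of the run. A left trial $t$, of any phase,
\emph{precedes} $\Gamma$ if the inner child of its move is a proper ancestor of
$\Gamma$. Put $\Delta_t=l-f_t\geq0$. The trial is \emph{near} if
$\Delta_t\leq\kappa\rho_t$, and \emph{far} otherwise. The gap $\Gamma$ is
\emph{clean} if no near trial that precedes it, on either side, is lit.

\begin{lemma}\label{lem:clean}
The gap $\Gamma$ is clean with probability at least $1-32\lambda^{-6}$. There is a
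function $\beta(\Gamma)\geq0$ of the variables of the preceding trials, with
$\E\beta(\Gamma)\leq48\delta$, such that the following hold when $\Gamma$ is clean.
\begin{enumerate}[(a)]
\item If a preceding left trial commits to a task in step 2, then the end of that
task and the guessed cell lie strictly to the left of $l$.
\item For a task inside $\Gamma$ with a finite left pointer, the left lag of a
consultation is zero if the left side is unarmed, and is at most $\beta(\Gamma)$ if
it is armed by a preceding trial.
\end{enumerate}
\end{lemma}
\begin{proof}
The intervals $(f_{t-k},f_t]$ of the preceding left trials are disjoint, because
the ancestors of $\Gamma$ are nested. By~\eqref{eq:harm},
$\sum_t\rho_t/(\Delta_t+\rho_t)\leq\lambda$. So each side has at most
$2\kappa\lambda$ near trials, and its far trials satisfy
$\sum_t\rho_t/\Delta_t\leq2\lambda$. The first claim follows from
$4\kappa\lambda\theta=32\lambda^{-6}$.

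A cell used in step 2 lies in $(f_t,f_t+4\rho_t]$ and has diameter at most
$3\gamma\rho_t$. By Lemma~\ref{lem:lc}(b), the task $j$ chosen there satisfies
$p\leq8\lambda\rho_t/(d_j-f_t)$, that is, $d_j\leq f_t+\kappa\rho_t$.
If $\Gamma$ is clean, the trial is far, and (a) follows.

At a consultation with the left side unarmed, the real boundary is not behind the
virtual one, so the lag is zero. If the side is armed by trial $t$ and the lag is
positive, both boundaries lie in the guessed cell. Call a trial \emph{live} if it
is lit, its arming bit is one, and its guessed cell contains one of
$f_{t+1},\dots,f_{t+2k-1}$. Only live trials cause positive lags, and a trial is
live with probability at most $2k\theta p/C=2\lambda^{-75}$. For a far trial,
Lemma~\ref{lem:lc}(a) with $y'=l$ bounds the lag by
\[
\frac{3\lambda\gamma\rho_t}{\Delta_t-4\rho_t}\leq\frac{6\lambda\gamma\rho_t}{\Delta_t}.
\]
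Let $\beta(\Gamma)$ be the sum of the right-hand side over the far, live, preceding
trials of both sides. Then (b) holds, and
$\E\beta(\Gamma)\leq2\cdot2\lambda^{-75}\cdot6\lambda\gamma\cdot2\lambda=48\delta$.
\end{proof}

The next lemma is the main step. Its failure probability does not depend on how
many moves the phase has made or how often the emulator has failed to execute them.

\begin{lemma}\label{lem:recover}
Fix a phase and one of its left moves $u$. There is an event of probability
$1-O(\lambda^{-5})$ on which the following holds. If the emulator enters the phase,
then, unless the right side abandons it first, the left side completes the repair
after move $u$ without abandoning it, and is then unarmed with $L=f_u$.
\end{lemma}
\begin{proof}
By Lemmas~\ref{lem:indep} and~\ref{lem:clean}, for any fixed gap $\Gamma$, a given
slack is at most $2\delta+\beta(\Gamma)$ with probability at most $50\delta$.

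Suppose first that $u\leq W$, and let $\Gamma$ be the first gap of the phase.
With probability at least $1-32\lambda^{-6}-50W\delta$, the gap $\Gamma$ is clean
and the left slacks of moves $1,\dots,u$ exceed $2\delta+\beta(\Gamma)$. A repair
does nothing when the side is unarmed and $L=f_t$. By (U) and induction, all these
moves are executed.

Now let $u>W$. By (R2), choose $\lambda/q$ opportunities with disjoint ranges in
$(u-W,u]$. For such an opportunity $(t,v)$, let $\Gamma_t$ be the inner child of
move $t$. For $t<j\leq u$, put
\[
\beta_{v,j}=
\begin{cases}
0,& j\leq v+1,\\[2pt]
3k\gamma\lambda\,\dfrac{f_{v+1}-f_v}{f_{j-1}-f_v},& j\geq v+2.
\end{cases}
\]
The opportunity is \emph{hit} if trial $t$ is lit, its arming bit is one, and its
guess is $v$ together with the cell containing $f_v$. It is \emph{sound} if
$\Gamma_t$ is clean and every left move $j\in(t,u]$ has left slack greater than
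$2\delta+\beta(\Gamma_t)+\beta_{v,j}$.

Hits are independent and have probability $q$, so there is no hit with probability
at most $e^{-\lambda}$. Trial $t$ does not precede $\Gamma_t$, so whether $(t,v)$
is hit is independent of whether it is sound. For fixed $j$, \eqref{eq:harm} with
$l=f_{j-1}$ gives $\sum_v\beta_{v,j}\leq3k\gamma\lambda^2$. Hence the probability
that some opportunity is hit and not sound is at most
\[
\lambda\bigl(32\lambda^{-6}+50W\delta\bigr)+3qWk\gamma\lambda^2=O(\lambda^{-5}).
\]
It remains to prove the conclusion when some $(t,v)$ is both hit and sound.

\emph{Before trial $t$.} We claim that, until step 2 of the repair after move $t$,
the left side does not abandon the phase and $L\leq f_{t+k-1}$. An executed move
leaves $L\leq f_t$, and so does an attempt, by Lemma~\ref{lem:clean}(a). Consider a
safe step after a move $t'<t$. At that moment $L<f_{t'}$. By (U) and
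Lemma~\ref{lem:clean}(b), the tasks $i_{t+1},\dots,i_{t+k-1}$ are all candidates,
so the phase is not abandoned. If all of them had $d_i>f_{t+k-1}$, their $k-1$
moves would threaten the slot $f_{t+k-1}+1$, contrary to (R1). So the safe step
chooses a task that ends at or before $f_{t+k-1}$. This proves the claim.
By Lemma~\ref{lem:clean}(a), the side is also unarmed after step 1 of the repair
after move $t$.

\emph{At trial $t$.} If $L=f_t$, then moves $t+1,\dots,u$ are all executed, as in
the case $u\leq W$, and we are done. Otherwise, by (O1), step 2 applies.
Since $L\leq f_{t+k-1}\leq f_{v-1}$, the task $i_v$ is a candidate by (U).
By (O3), the pair $(i_v,f_v)$ is eligible in step 2, so the chosen pair has
$y\leq f_v$. The arming bit is one. Thus the side becomes armed with $(v,T)$, and
$\min T\leq L\leq f_v$. It stays armed, with $L$ unchanged, until move $v+1$.

\emph{After trial $t$.} By (U), the task $i_{v+1}$ is usable just after the
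attempt. Until move $v+1$, consultations raise its left pointer at most to
$g^s_{i_{v+1}}(f_v)$, which its clock exceeds. So move $v+1$ is executed, after
which $L=f_{v+1}$ and the side is disarmed. While the side was armed, (O2) gave
\[
f_v-L\leq\gamma(f_v-f_t)\leq3k\gamma(f_{v+1}-f_v).
\]
By Lemma~\ref{lem:lc}(a) with $y=f_v$ and $y'=f_{j-1}$, the lags of that period for
the task $i_j$, where $v+2\leq j\leq u$, are at most $\beta_{v,j}$. By (U) and
induction, moves $v+2,\dots,u$ are all executed, and their repairs do nothing.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:emul}]
Fix a regular virtual run and one of its moves, and follow the path from the root
to that move. A gap that takes a new pivot has at most half as many slots as the
gap in which the previous pivot was chosen. So the path has at most $\log_2m+1$
pivots. By (R1), each has at most $k/2$ critical moves. The path therefore meets at
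most $\lambda^4$ phases.

In each of these phases, let $\Gamma$ be the last gap on the path. Apply
Lemma~\ref{lem:recover} to the last left move and the last right move of the phase
before $\Gamma$, where they exist. Require also that $\Gamma$ is clean and that
both slacks of the move made in $\Gamma$ exceed $2\delta+\beta(\Gamma)$. These
requirements fail with probability $O(\lambda^{-5})$.

Suppose they hold and the emulator enters the phase. Neither side can be the first
to abandon it before $\Gamma$. So the emulator consults $\pi$ in $\Gamma$ with both
sides unarmed and with real gap equal to $\Gamma$. By Lemma~\ref{lem:clean}(b) and
(U), applied on both sides, the chosen task is usable. The move is executed, and
the emulator enters the next phase on the path, if there is one.

Thus, given any regular run, each of its moves is executed with probability
$1-O(1/\lambda)$. By Lemma~\ref{lem:regular}, irregular runs contribute at most
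$n\wm(m+n)2^{-\lambda}=O(\wm/\lambda)$ to $V$. This proves the bound on the weight.
For the running time, store $e^{-Y}$ in place of each pointer $Y$. These are
rationals of polynomial length, and each $e^{-X}$ is a uniform variable that is
only compared with such rationals. All private sampling can be done in polynomial
time with total error probability at most $2^{-\lambda}$.
\end{proof}

\section{Rounded DSRSE}
\label{sec:rounded}

We now construct a clock model that can be solved almost exactly. In it, a task can
be deleted by a moving boundary only at points of a dyadic grid, whose mesh grows
with the distance from $[b_i,c_i]$.

Let $B=1+2\lambda/\delta$, and let $\omega(x)$ be the largest power of two that
divides $x$. The \emph{left checkpoints} of task $i$ are $0$ and the slots $x<b_i$
with $b_i-x\leq B\omega(x)$. Let $\bar g_i^s(l)$ be the value of $h_i^s$ at the last
left checkpoint that is at most $l$. Define $\bar g_i^e$ symmetrically, using the
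reflection $x\mapsto m+1-x$.

\begin{lemma}\label{lem:round}
The thresholds $\bar g$ form a clock model.
\end{lemma}
\begin{proof}
Only $\bar g\geq h-\delta$ needs proof. Given $l<b_i$, put $\Delta=b_i-1-l$, and let
$\sigma\geq1$ be the least power of two with $\Delta\leq(B-1)\sigma$. The point
$x=\sigma\lfloor l/\sigma\rfloor$ satisfies $b_i-x\leq\Delta+\sigma\leq B\sigma$, so
it is a checkpoint. If $\sigma=1$, then $x=l$. Otherwise $\Delta>(B-1)\sigma/2$, and
Lemma~\ref{lem:lc}(a) gives $h_i^s(l)-h_i^s(x)\leq\lambda\sigma/\Delta\leq\delta$.
\end{proof}

\begin{proposition}\label{prop:dp}
The model $\bar g$ has a local policy whose expected weight is within
$O(\wm/\lambda)$ of optimal. Each of its decisions takes time
$2^{O(\lambda^{95})}$ times a polynomial in the input length.
\end{proposition}
\begin{proof}
We describe the decision in a gap $\Gamma_0=(l_0,r_0)$ with available set $U$.
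For each slot $x$ of $\Gamma_0$, let $Z_x^s$ be a random set that contains each
$i\in U$ with $b_i>x$ independently with probability
$1-\exp(\bar g_i^s(x-1)-\bar g_i^s(x))$. Define $Z_x^e$ symmetrically, with all sets
independent. By memorylessness, we may take a task of $U$ inside a subgap
$\Gamma=(l,r)$ to be available exactly when it lies in no $Z_x^s$ with $x\leq l$ and
in no $Z_x^e$ with $x\geq r$.

Call $Z_x^s$ \emph{active} at $\Gamma$ if $x\leq l<x+B\omega(x)$, and symmetrically
for $Z_x^e$. Let $A(\Gamma)$ be the family of active sets, so that
$A(\Gamma_0)=\emptyset$. It has three properties.
\begin{itemize}
\item It determines the available tasks. If $i$ is inside $\Gamma$ and
$i\in Z_x^s$ with $x\leq l$, then $x$ is a checkpoint of $i$, so
$l<b_i\leq x+B\omega(x)$.
\item It is small. Each value of $\omega(x)$ contributes at most $B$ sets on each
side, so $|A(\Gamma)|\leq K:=B\lambda$.
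\item If $\Gamma'\subseteq\Gamma$ and $Z_x^s$ is active at $\Gamma'$ but not at
$\Gamma$, then $x>l$. So this set plays no part in reaching $\Gamma$. The same
holds on the right.
\end{itemize}
Let $\zeta$ list the values of the sets in $A(\Gamma)$. The optimal values
$V(\Gamma,\zeta)\in[0,n\wm]$ therefore satisfy
\begin{equation}\label{eq:bellman}
V(\Gamma,\zeta)=\max_{i\text{ available}}\Bigl\{w_i+
\sum_{\Gamma'}P(\Gamma'\mid\Gamma,i)\,\E\,V(\Gamma',\zeta')\Bigr\},
\end{equation}
where an empty maximum is zero. Here $P(\Gamma'\mid\Gamma,i)$ is the probability
that $\Gamma'$ is one of the two children. The list $\zeta'$ agrees with $\zeta$ on
$A(\Gamma)\cap A(\Gamma')$, and its other entries are drawn independently.

Draw $S=8^\lambda K^3$ independent copies of every random set. Solve
\eqref{eq:bellman} with each entry of $\zeta$ restricted to the copies of its set,
and with each expectation replaced by the average over all combinations of copies
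of the new sets. Then choose a task that attains the maximum at $\Gamma_0$.
Since $K=O(\lambda^{94})$ and $\log S=O(\lambda)$, this takes time
$S^{2K}=2^{O(\lambda^{95})}$ times a polynomial.

To bound the error, put $\eta=2^{-\lambda}n\wm$. Fix $\Gamma$, $\Gamma'$ and the
indices of the copies that form $\zeta$, and condition on those copies. The average
of the \emph{true} values $V(\Gamma',\zeta')$ is an unbiased estimate of the
expectation in~\eqref{eq:bellman}. It is a function of at most $KS$ further
independent copies, each of which changes it by at most $n\wm/S$. By the bounded
differences inequality~\cite{McD}, its error exceeds $\eta$ with probability at most
\[
2\exp(-2\cdot4^{-\lambda}S/K)=2\exp(-2^{\lambda+1}K^2).
\]
There are at most $(m+2)^4S^K$ choices of $\Gamma$, $\Gamma'$ and indices. So with
probability at least $1-2^{-\lambda}$, none of these errors exceeds $\eta$.

The two children of a gap with $\ell$ slots have at most $\ell-1$ slots in total.
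By induction on $\ell$, every computed expression in braces in~\eqref{eq:bellman}
is then within $2\ell\eta$ of the true one, and the chosen task is within $4m\eta$
of optimal. The expected loss of one decision is thus at most $(4m+1)\eta$.
We draw new copies for each of the at most $n$ decisions. Summing the losses gives
$n(4m+1)\eta=O(\wm/\lambda)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Trim the instance as in Section~\ref{sec:model}, and recall that $\wm\leq\OPT$.
Apply Theorem~\ref{thm:emul} to an optimal local policy, with virtual model $h$ and
real model $\bar g$. This shows that the optimal value of $\bar g$ is at least
$(1-O(1/\lambda))\OPT$. The local policy of Proposition~\ref{prop:dp} therefore
earns $(1-O(1/\lambda))\OPT$ in $\bar g$. Apply Theorem~\ref{thm:emul} to this
policy, now with virtual model $\bar g$ and real model $h$. The result is a policy
for the trimmed DSRSE instance, and hence for the original one, that earns
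$(1-O(1/\lambda))\OPT$. Take
$\lambda=\lceil10\log_2(nm)+100+c/\varepsilon\rceil$ for a large enough absolute
constant $c$.

For the estimate, build this policy with $\varepsilon/8$ in place of $\varepsilon$,
and average its weight over $O(n^2/\varepsilon^2)$ simulations. Each weight lies in
$[0,n\OPT]$. By Chebyshev's inequality, the average lies in
$[(1-\varepsilon/4)\OPT,(1+\varepsilon/8)\OPT]$ with probability at least $2/3$.
Divide it by $1-\varepsilon/4$.
\end{proof}

\begin{remark}
We do not know whether the running time can be made polynomial for fixed
$\varepsilon$, even for uniform start and end times. Singleton tasks also remain
open. Such a task can lie in any of several gaps, so the gaps no longer evolve
independently.
\end{remark}

\end{document}
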